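# A Polylogarithmic-Regret Algorithm for Reinforcement Learning Under Incentive Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When reinforcement learning (RL) is run by a recommendation platform, each policy is executed by a user, who follows it only if this is in her own interest. The existing approach to such incentivized RL first visits every reachable state and action, and its guarantees are exponential in the size of the Markov Decision Process. In this paper, we show that the price of incentives is instead additive and polynomial. We develop an algorithm that is exactly Bayesian incentive-compatible in every episode and has Bayesian regret $O(H^3(SAH)^6\log^8K)$, where $S$, $A$, $H$ and $K$ are the numbers of states, actions, steps and episodes. The mean rewards need bounded densities and polynomial lower tails, and may be boundedly dependent. The prior on the transitions is arbitrary. More generally, our regret bound is linear in the expected inverse action gap and polynomial in a logarithmic measure of the lower tails. We provide lower bounds showing that both parameters are necessary, and that visiting every action takes exponentially many episodes. The guarantees also hold for combinatorial semi-bandits.

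## 1 Introduction

RL algorithms usually assume that the learner may execute any policy it likes. A platform that recommends routes, treatment plans or bidding strategies cannot do so. Each episode belongs to a different user, who has no reason to explore for the benefit of later users. The standard requirement in this setting is *Bayesian incentive compatibility* (BIC): given only the recommendation, no other policy should have a larger expected value [1, 2]. This constraint must hold in every episode.

The cost of this constraint is well understood for bandits with independent arms. Sellke and Slivkins [3] showed that Thompson sampling is BIC after a warm-up that samples every arm, and that under mild conditions the warm-up has polynomial length. The price of incentives is then an *additive polynomial* term in the regret.

Much less is known for Markov Decision Processes (MDPs). Simchowitz and Slivkins [4] introduced incentivized RL and gave a BIC algorithm that visits all reachable states and actions. Their bound on its length is exponential in $SAH$, even for independent rewards and deterministic transitions. No better warm-up can be polynomial. The value of a policy is a sum of many rewards, so it concentrates, and some actions can be recommended only with exponentially small probability (Theorem 3). An algorithm with a polynomial price must therefore learn while parts of the MDP remain unexplored.

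This leaves the following question: *in an unknown MDP, can an algorithm be BIC in every episode and pay only an additive price that is polynomial in $S$, $A$, $H$ and $\log K$?*

### 1.1 Our Contributions

We answer this question affirmatively for priors with bounded reward densities and polynomial lower tails. Our algorithm, Thompson Imitation with Pooled Signals (TIPS), is exactly BIC, and its *entire* Bayesian regret is $O(H^3(SAH)^6\log^8K)$. This follows from a gap-dependent bound that needs no density. We also show that, without a density bound, the price can be $\Omega(\sqrt{K\log K})$ even with two arms.

TIPS learns a good policy on an exponentially rare event, and then doubles the probability of this event $\tilde O(SAH)$ times. It combines four ideas. **Idea I:** *creating a count-based bonus in the user's belief*, which drives exploration on the rare event. **Idea II:** *pooling informed and uninformed runs*, so that the uninformed ones can learn without any slack in the incentive constraints. **Idea III:** *certifying progress by gap-weighted widths*, whose sum has no $\sqrt K$ factor when the prior has bounded densities. **Idea IV:** *admitting an uninformed run to the pool at a rate set by its certificate.*

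The analysis faces two difficulties. **Difficulty I:** *the usual estimation error is too large.* Polylogarithmic regret requires a loss of order $1/n$ after $n$ episodes, but values are only known to accuracy $1/\sqrt n$. We use a comparison of two policies in two models in which the first-order errors cancel. **Difficulty II:** *errors compound.* Even a factor of two lost per doubling would give an exponential bound. Moreover, a guarantee for posterior sampling at one time need not survive further data. We prove a guarantee that holds at all later times and whose multiplicative loss is arbitrarily close to one.

### 1.2 Related Work

To our knowledge, no earlier BIC algorithm for MDPs has regret that is both polynomial in the problem size and polylogarithmic in $K$.

**Incentivized exploration in bandits:** The model is due to [1], and regret guarantees for stochastic rewards to [2]. Sellke and Slivkins [3] start exploration on the event that all observed rewards are zero, and then grow the exploration probability geometrically. We use both ideas. Their growth rate is set by a strict margin in the incentive constraints, which we do not need. Linear bandits are studied in [6, 7].

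**Incentivized exploration in MDPs and semi-bandits:** The algorithm of [4] makes visited actions look unrewarding, and recommends the user's best response to a signal. We use these two ideas as well. Its regret bounds are corollaries of complete exploration. For combinatorial semi-bandits, the warm-ups of [5] have exponential length. The warm-up of [6] is polynomial in the inverse value of a zero-sum game, but it still samples every atom.

**Learning without incentives:** Bayesian regret of order $\log^2K$ for bandits with smooth priors goes back to Lai [8], and gap-dependent bounds for episodic MDPs appear in [9]. We also use posterior sampling toward a possibly suboptimal target [10], exploration bonuses of order $1/N$ [11], and the isolation argument of [12].

## 2 Problem Formulation

This section defines the model, the constraint and the performance metric.

### 2.1 Episodic MDP Under Incentive Constraints

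There are $S$ states, $A\ge2$ actions, $H$ steps per episode, $K\ge2$ episodes and a fixed initial state. We write $x=(s,a,h)$ for a state-action-step triple and $d=SAH$ for the number of triples. A model $\theta=(P,r)$ assigns to each triple a next-state distribution $P_x$ and a mean reward $r_x\in[0,1]$. A visit to $x$ independently produces a next state from $P_x$ and a Bernoulli reward with mean $r_x$. (Other rewards in $[0,1]$ can be randomly rounded.) The true model is drawn once from a known prior $\mathcal P$.

As in [4], $\Pi$ is the finite set of deterministic Markov policies. Let $\mathbb Q_\theta^\pi$ be the law of the trajectory of $\pi$, including rewards, and let $V_\theta(\pi)$ be its expected total reward. In episode $k$, the algorithm recommends $\pi_k\in\Pi$ and observes its trajectory. The user knows $\mathcal P$, $k$ and the algorithm, but sees only $\pi_k$.

**Incentive constraint:** The algorithm is BIC if, for all $k$ and all $\pi,\pi'\in\Pi$,
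$$\mathbb E\big[(V_\theta(\pi)-V_\theta(\pi'))\mathbf 1\{\pi_k=\pi\}\big]\ge0. \tag{1}$$

**Combinatorial semi-bandits:** In this variant [5, 6], the triples are replaced by $d\ge2$ atoms and there are no transitions. A policy is a member of an arbitrary family of at least two sets, each with at most $H\le d$ atoms. The rewards of the chosen atoms are observed.

### 2.2 Action Gaps and Performance Metric

Let $\Delta(\theta)$ be the minimum, over $(s,h)$, of the difference between the two largest optimal action values $Q^*_{\theta,h}(s,\cdot)$. It is zero if there is a tie. In a semi-bandit, it is the difference between the values of the two best sets. We define the truncated inverse gap and its mean by
$$\omega(\theta)=\min\big\{\sqrt K,\ \max\{1,1/\Delta(\theta)\}\big\},\qquad \Phi=\mathbb E\,\omega(\theta).$$

**Performance metric:** Let $\mathrm{reg}_\theta(\pi)=\max_{\pi'}V_\theta(\pi')-V_\theta(\pi)$. Our goal is to satisfy (1) with a small Bayesian regret
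$$\mathrm{Reg}(K)=\sum_{k=1}^K\mathbb E\,\mathrm{reg}_\theta(\pi_k).$$
The benchmark is the optimal policy of the true model, with no incentive restriction.

## 3 A Polylogarithmic-Regret Incentive-Compatible Algorithm

In this section, we present TIPS. Its parameters depend on the following description of the prior.

**Assumption 1 (Bounded dependence).** There are $\kappa\ge1$ and distributions $\nu_x$ on $[0,1]$ such that, almost surely, the conditional law of $r_x$ given $P$ and all other mean rewards lies between $\nu_x/\kappa$ and $\kappa\nu_x$. Each $\nu_x$ has mean in $[r_{\min},1)$, where $r_{\min}>0$.

The case $\kappa=1$ is the independent-reward setting of [4]. The marginal prior of $P$ is unrestricted. We measure the lower tails by
$$a_x(N)=\int(1-y)^N\nu_x(dy),\qquad L=\sum_x\ln\frac{3(K+1)}{a_x(K)}.$$
Note that $L\ge d\ln(3(K+1))$. We set
$$J=\lceil3L\rceil,\qquad m=\lceil\log_2K\rceil,\qquad \Gamma=3\cdot10^5H^3L^2\Phi.$$

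Next, we define widths. Let $\mathrm{hel}^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le2$. For a list $D$ of trajectories, let $N_D(x)$ be the number of visits to $x$. Let $(\hat P,\hat r)$ be the empirical model, with fixed default values at unvisited triples. The confidence set $C(D)$ contains the models $(P,r)$ such that, for all $x$,
$$\mathrm{hel}^2(\hat P_x,P_x)\le\frac{8L}{N_D(x)+1},\qquad \mathrm{hel}^2\big(\mathrm{Ber}(\hat r_x),\mathrm{Ber}(r_x)\big)\le\frac{8L}{N_D(x)+1}.$$
The width of a policy is
$$U_D(\pi)=\frac1K+\sup_{\theta',\theta''\in C(D)}\mathrm{hel}^2(\mathbb Q^\pi_{\theta'},\mathbb Q^\pi_{\theta''})\le3.$$
To *exploit* means to recommend a policy with the largest posterior mean value, given all observations and coins of the algorithm. All ties are broken by a fixed rule.

> **Algorithm 1: Thompson Imitation with Pooled Signals (TIPS)**
>
> **For** epochs $i=1,2,\dots$, with $n=2^i$, while at least $2Jn$ episodes remain:
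>
> - *Step-1:* Run the seeding stage (Idea I) for $Jn$ episodes. It produces a uniform $\xi\in[0,1)$ independent of $\theta$ and, if $\xi<2^{-J}$, a policy $\chi$ called the *label*.
> - **For** generations $j=0,\dots,J-1$, of $n$ episodes each, with $p=2^{j-J}$:
>   - *Step-2:* From the law of $(\theta,\chi)$ given $\xi<p$, compute the lessons $(\sigma_t,\lambda_t)$ (Ideas II–IV).
>   - *Step-3:* Lesson $t$ occupies $1/\lambda_t$ consecutive episodes. If $\xi<p$, the run is a *teacher* and recommends $\sigma_t(\chi)$ in all of them. If $p\le\xi<2p$, the run is a *student*. It attends one of them, chosen uniformly, recommends $\sigma_t(\hat\chi_t)$ there, and records the trajectory.
>   - *Step-4:* A student adopts the label $\chi'$ of Idea IV. A teacher keeps its label.
>
> Whenever no recommendation is specified above, exploit.

Teachers and students are disjoint events for the algorithm's private coins, and no data pass between them. The user does not know which event has occurred.

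**Idea I: Creating a count-based bonus in the user's belief.** For $0\le N\le K$, let
$$q_x(N)=\frac{a_x(N)}{N+1},\qquad \psi_{x,N}(y)=q_x(N)+(1-q_x(N))(1-y)^N.$$
The sequence $q_x$ decreases from $q_x(0)=1$. We draw fresh independent $Z_x\in\{0,\dots,K\}$ with $\Pr(Z_x\ge N)=q_x(N)$, and an independent gate that is open with probability $1/K$.

Let $D_k$ contain the trajectories of the active episodes before episode $k$ of this stage, and let $N_k=N_{D_k}$. Episode $k$ is *active* if the gate is open and, for every $x$, either $Z_x\ge N_k(x)$ or all rewards at $x$ in $D_k$ are zero. Let $T_k$ be $D_k$ with the rewards deleted, and let $\mathrm{lik}_P(T_k)$ be the product of its transition probabilities. In an active episode, we recommend
$$\pi_k\in\arg\max_\pi\int V_\theta(\pi)\,\mu_k(d\theta),\qquad \mu_k(d\theta)\propto\mathcal P(d\theta)\,\mathrm{lik}_P(T_k)\prod_x\psi_{x,N_k(x)}(r_x). \tag{2}$$
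Under $\mu_k$, the mean of $r_x$ acts as an exploration bonus. The zero rewards keep it summable over visits, and the coin $Z_x$ keeps it at least of order $1/(N_k(x)+1)$.

Let $E_0$ be the event that the gate is open and $Z_x=K$ for all $x$. On $E_0$, every episode of the stage is active. This event is independent of $\theta$ and has probability $p_0\ge e^{-L}/K\ge e^{-2L}\ge2^{-J}$. We draw $\xi$ uniformly from $[0,p_0)$ on $E_0$ and from $[p_0,1)$ otherwise. The label $\chi$ is an optimal policy of the empirical model of $D_k$, for a uniformly random $k\le Jn$.

**Idea II: Pooling informed and uninformed runs.** Fix a generation, and let $(\theta,\chi)$ have its conditional law given $\xi<p$. The marginal of $\theta$ is still $\mathcal P$. For the definitions and the analysis, we place a student on the same probability space, conditionally independent of $\chi$ given $\theta$.

The student starts with an empty list $D_1$. Before lesson $t$, it draws a guess $\hat\chi_t$ from the conditional law of $\chi$ given $D_t$, using fresh randomness. For a *response map* $\sigma:\Pi\to\Pi$, define the regrets of the teacher and the student by
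$$\rho(\sigma)=\mathbb E\,\mathrm{reg}_\theta(\sigma(\chi)),\qquad \rho_t(\sigma)=\mathbb E\,\mathrm{reg}_\theta(\sigma(\hat\chi_t)).$$
Suppose that the user sees $\chi$ or $\hat\chi_t$, with odds $1:\lambda$. Her best response is
$$\sigma\in\arg\min_{\sigma'}\{\rho(\sigma')+\lambda\rho_t(\sigma')\}. \tag{3}$$
Every lesson uses such a map $\sigma_t$. The student appends the trajectory of $\sigma_t(\hat\chi_t)$ to $D_t$ to obtain $D_{t+1}$.

**Idea III: Certifying progress by gap-weighted widths.** The best response may discard valuable policies because students often guess them wrongly. To control this loss, let $\delta_t=\Pr(\theta\notin C(D_t)\mid D_t)$ and define the *certificate*
$$G_t(\sigma)=1100H^2\,\mathbb E\Big[\omega(\theta)\big(U_{D_t}(\sigma(\hat\chi_t))+2\delta_t\big)\Big]. \tag{4}$$
Lemma 2 shows that a small certificate keeps the student's regret under $\sigma$ close to the teacher's, at time $t$ and at all later times.

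**Idea IV: Admitting students at a rate set by the certificate.** Let $g=\Gamma/n$, start with $t=1$, and let $\sigma^{(0)}$ be the identity. For levels $\ell=1,\dots,m$, set $\lambda=2^{\ell-m}$ and repeat the following.

1. Compute $\sigma$ from (3).
2. If $G_t(\sigma)\le g/\lambda$, set $\sigma^{(\ell)}=\sigma$ and finish this level, leaving $t$ unchanged.
3. Otherwise, create the lesson $(\sigma_t,\lambda_t)=(\sigma,\lambda)$ and increase $t$ by one.

After level $m$, the student's label is $\chi'=\sigma^{(m)}(\hat\chi_t)$. The quantities in (3) and (4) are unconditional expectations, so the lessons are deterministic. Lemma 3 shows that they fit in $n$ episodes.

## 4 Theoretical Results

In this section, we state the incentive and regret guarantees of TIPS, followed by two lower bounds. The polylogarithmic rate uses one more assumption.

**Assumption 2 (Regular rewards).** There is $B\ge1$ such that each $\nu_x$ has a density bounded by $B$, and $\nu_x([0,y])\ge y^B/B$ for all $y\in[0,1]$.

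Both assumptions hold for independent Beta priors with fixed parameters at least one, together with any independent prior on the transitions. They also hold for every joint prior under which each $r_x$ has a conditional density in $[1/\kappa,\kappa]$. Some condition on low rewards is needed. With two independent arms, if the mean of the first always exceeds the prior mean of the second, then the second can never be recommended [3].

### 4.1 Performance Guarantees and Lower Bounds

Theorems 1 and 2 hold for both MDPs and combinatorial semi-bandits. All hidden constants are absolute.

**Theorem 1 (Incentive compatibility).** *Under Assumption 1, TIPS satisfies (1) in every episode.*

**Theorem 2 (Regret).** *Under Assumption 1, TIPS has*
$$\mathrm{Reg}(K)=O\Big(\Big(\frac{\kappa^4H^2}{r_{\min}}+L^2\log K\Big)H^3L^3\,\Phi\log K\Big). \tag{5}$$
*If Assumption 2 also holds, then $L=O(Bd\log K)$ and $\Phi=O(\kappa Bd\log K)$, so*
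$$\mathrm{Reg}(K)=O\big(\kappa^5B^6H^3d^6\log^8K\big). \tag{6}$$

Regret is nonnegative, so (6) also bounds the additive price of incentives relative to any unconstrained algorithm. Since $\Phi\le\sqrt K$, the tail condition alone gives regret $\tilde O(\sqrt K)$ with polynomial factors.

**Theorem 3 (Lower bounds).**

*(i) Let $0<\varepsilon\le1/4$ and $2\ln(120K)\le l\le\varepsilon^2K$. There is a two-armed prior with $\kappa=1$, $r_{\min}\ge1/8$, $L\le2l$ and $\Phi\le2/\varepsilon$ on which every BIC algorithm has*
$$\mathrm{Reg}(K)\ge\frac{l}{1792\,\varepsilon}=\Omega(L\Phi).$$

*(ii) Let $S$ be even, $A=2$ and $H\ge17$. There is a prior with known transitions, $\kappa=1$ and $B=3$ on which every BIC algorithm, in every episode, takes action 2 at the first step with probability at most $(H+1)e^{-S(H-1)/256}$.*

Part (i) shows that the linear dependence on $\Phi$ in (5), and a polynomial factor in $L$, are necessary. For large $K$, taking $l=2\ln(120K)$ and $\varepsilon=\sqrt{l/K}$ gives regret $\Omega(\sqrt{K\log K})$, whereas $O(\sqrt K)$ is achievable without incentives [13]. Hence $L=O(\log K)$ alone does not give a polylogarithmic price. Part (ii) shows that (6) holds on instances where complete exploration takes exponential time.

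### 4.2 Proof Sketch for Theorem 2

We state the four main lemmas here. Complete proofs are in the appendices.

**Step-I: Resolving Difficulty I by a second-order comparison.** When gaps are large, two good policies rarely take different actions. Model error then affects their values in nearly the same way.

**Lemma 1 (Two policies in two models).** *For models $\theta,\theta^\circ$ and policies $\pi,\pi'$, let $u=\mathrm{hel}^2(\mathbb Q_\theta^\pi,\mathbb Q_{\theta^\circ}^\pi)+\mathrm{hel}^2(\mathbb Q_\theta^{\pi'},\mathbb Q_{\theta^\circ}^{\pi'})$. For every $\alpha\in(0,1]$,*
$$\big|V_\theta(\pi)-V_\theta(\pi')-V_{\theta^\circ}(\pi)+V_{\theta^\circ}(\pi')\big|\le\alpha\big(\mathrm{reg}_{\theta^\circ}(\pi)+\mathrm{reg}_{\theta^\circ}(\pi')\big)+\frac{3H^2\omega(\theta^\circ)}{\alpha}\Big(u+\frac1K\Big).$$

**Step-II: Resolving Difficulty II by a fixed reference model.** We apply Lemma 1 with a model $\theta^\circ$ that depends only on $D_t$. Given $D_t$, every later guess has the same law as $\chi$. The two therefore have the same expected value in $\theta^\circ$, whatever data arrive later.

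**Lemma 2 (Certificates).** *(i) For all $\sigma$, all $t\le t'$ and all $\alpha\in(0,1]$,*
$$|\rho_{t'}(\sigma)-\rho(\sigma)|\le\alpha\rho(\sigma)+G_t(\sigma)/\alpha.$$
*(ii) The first $T\le K$ lessons satisfy $\sum_{t\le T}G_t(\sigma_t)\le\Gamma$.*

By part (i), the map certified at one level remains a good candidate in (3) throughout the next level. This limits what the best response can discard.

**Lemma 3 (One generation).** *The lessons satisfy $\sum_t1/\lambda_t\le n$. For $\alpha\in(0,1]$, let*
$$\bar z=e^{5\alpha}\big(\mathbb E\,\mathrm{reg}_\theta(\chi)+4mg/\alpha\big).$$
*Then $\mathbb E\,\mathrm{reg}_\theta(\chi')\le\bar z$, and every lesson has $\rho(\sigma_t)+\lambda_t\rho_t(\sigma_t)\le4\bar z$.*

**Step-III: Bounding the regret of the first label.** The bonus of Idea I reduces the widths of all policies at once.

**Lemma 4 (Seeding).** *The label from Step-1 satisfies $\mathbb E[\mathrm{reg}_\theta(\chi)\mid\xi<2^{-J}]\le\Gamma_0/(Jn)$, where $\Gamma_0=O(\kappa^4H^5L^3\Phi/r_{\min})$.*

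With $\alpha=1/(5J)$, the multiplicative loss over all generations is only $e$. The regret per episode is then inversely proportional to the epoch length. Each of the $O(\log K)$ epochs therefore obeys the same total regret bound.

## 5 Conclusion

We have shown that exact incentive compatibility in tabular RL and combinatorial semi-bandits permits regret that is polynomial in the problem size and polylogarithmic in the number of episodes. This holds even when complete exploration takes exponential time. TIPS needs the prior and $K$, and we do not claim that it is computationally efficient. The best exponents in (6) remain open, as does the question of whether the additive price can be made independent of $K$.

## Appendix A: Proof of Theorem 1

The left side of (1) is additive over disjoint events. We check it on each kind of event that can occur in an episode.

*Exploitation.* The algorithm knows whether it is exploiting, and it then maximizes the posterior mean value. The contribution is nonnegative by the tower property.

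*Active seeding.* Consider the *free run*, which follows (2) and records every trajectory for all $Jn$ episodes, ignoring the gate and the $Z_x$. Couple it with the real run so that they agree while the real run is active. The activity condition at episode $k$ implies the conditions at earlier episodes, so it can be evaluated on the free run.

The free run chooses its policies without looking at rewards. Given $\theta$ and $T_k$, its rewards are thus independent Bernoulli variables, and
$$\Pr(k\text{ is active}\mid\theta,T_k)=\frac1K\prod_x\psi_{x,N_k(x)}(r_x).$$
Hence $\mu_k$ is the law of $\theta$ given $T_k$ and activity. The contribution is nonnegative by (2).

*Lessons.* In an episode of lesson $t$, the run is a teacher with probability $p$ and an attending student with probability $p\lambda_t$. Both events are independent of $\theta$. A student uses only the data of its own lessons. Therefore, conditionally on these events, $(\theta,\chi)$ and $(\theta,\hat\chi_t)$ have the respective laws used in Idea II.

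The objective in (3) is a sum over signals $y\in\Pi$, and the term for $y$ depends only on $\sigma'(y)$. So, for all $y$ and $\pi'$,
$$\mathbb E\Big[\big(V_\theta(\sigma_t(y))-V_\theta(\pi')\big)\big(\mathbf 1\{\chi=y\}+\lambda_t\mathbf 1\{\hat\chi_t=y\}\big)\Big]\ge0.$$
Multiplying by $p$ and summing over the $y$ with $\sigma_t(y)=\pi$ gives the contribution to (1). ∎

## Appendix B: Proof of Lemma 1

Write $\omega=\omega(\theta^\circ)$, $\Delta=\Delta(\theta^\circ)$ and $z=\mathrm{reg}_{\theta^\circ}(\pi)+\mathrm{reg}_{\theta^\circ}(\pi')$. Let $F$ be the set of trajectories that reach a pair $(s,h)$ where $\pi$ and $\pi'$ disagree. In any model, a trajectory outside $F$ has the same probability under both policies. Thus, with $Y\in[0,H]$ the total reward,
$$V_\theta(\pi)-V_\theta(\pi')=\mathbb E_\theta^\pi[Y\mathbf 1_F]-\mathbb E_\theta^{\pi'}[Y\mathbf 1_F], \tag{7}$$
and the same holds for $\theta^\circ$. Also, $\mathbb Q^\pi_{\theta^\circ}(F)=\mathbb Q^{\pi'}_{\theta^\circ}(F)$. Call this probability $f$.

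The first pair of disagreement has the same law under both policies. If $\Delta>0$, at least one policy takes a suboptimal action there. The regret of a policy is the expected sum of $V_h^*(s_h)-Q_h^*(s_h,a_h)$ along its trajectory, so $f\le z/\Delta$. When $\Delta\ge K^{-1/2}$, this gives $f\le\omega z$. Otherwise $\omega^2/K=1$. In both cases,
$$f\le\omega\,(z+\omega/K).$$

For distributions $p$ and $p^\circ$ on trajectories, the Cauchy–Schwarz inequality gives
$$\sum_F|p-p^\circ|\le\sum_F\big|\sqrt p-\sqrt{p^\circ}\big|\Big(2\sqrt{p^\circ}+\big|\sqrt p-\sqrt{p^\circ}\big|\Big)\le2\sqrt{p^\circ(F)}\,\mathrm{hel}(p,p^\circ)+\mathrm{hel}^2(p,p^\circ).$$
Apply this to both terms of (7). The left side of the lemma is at most
$$2H\sqrt{2fu}+Hu\le\alpha\Big(z+\frac\omega K\Big)+\frac{2H^2\omega u}\alpha+Hu,$$
where we used the arithmetic–geometric mean inequality. The claim follows because $\omega\ge1$ and $\alpha\le1$. ∎

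## Appendix C: Proof of Lemma 2

We first collect standard facts about widths. With $x_h$ the triple visited at step $h$, let
$$W_D^P(\pi)=\mathbb E_P^\pi\sum_{h=1}^H\frac1{N_D(x_h)+1}.$$

**Lemma 5 (Widths).** *Suppose that $D_1$ is empty and $D_{t+1}$ adds to $D_t$ a trajectory of an adaptively chosen policy $\pi_t$, for at most $K$ steps. Then:*

*(a) $\Pr(\theta\notin C(D_t))\le e^{-L}K^{-2}$.*

*(b) For every list $D$, every $(P',r')\in C(D)$ and every $\pi$, we have $U_D(\pi)\le1/K+256HL\,W_D^{P'}(\pi)$.*

*(c) $\mathbb E\big[\sum_tW^P_{D_t}(\pi_t)\mid\theta\big]\le L$.*

*Proof.* (a) Given $\theta$, we may generate the successive outcomes at each triple in advance, independently. For $N$ samples from a distribution $p$ on at most $d$ points, the empirical distribution satisfies $\Pr(\mathrm{KL}(\hat p\|p)>y)\le(N+1)^de^{-Ny}$ [14, Theorem 11.2.1]. Also $\mathrm{hel}^2\le\mathrm{KL}$. Hence, for fixed $x$ and $1\le N\le K$, each inequality defining $C(D)$ fails with probability at most $(K+1)^de^{-4L}\le e^{-3L}$. Neither can fail for $N=0$. A union bound over $2dK$ events proves the claim, since $2dK^3\le e^{2L}$.

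(b) Let $\theta'=(P',r')$ and $\theta''$ lie in $C(D)$. By the triangle inequality and the subadditivity of $\mathrm{hel}^2$ over products, their outcome laws at $x$ have squared distance at most $64L/(N_D(x)+1)$.

Let $M_h$ be the trajectory law of $\pi$ that uses $\theta'$ for the first $h$ steps and $\theta''$ afterwards. The laws $M_h$ and $M_{h-1}$ differ only in the kernel at step $h$, so
$$\mathrm{hel}^2(M_h,M_{h-1})\le\mathbb E^\pi_{P'}\frac{64L}{N_D(x_h)+1}.$$
The triangle and Cauchy–Schwarz inequalities give $\mathrm{hel}^2(\mathbb Q^\pi_{\theta'},\mathbb Q^\pi_{\theta''})\le64HL\,W_D^{P'}(\pi)$. Comparing any two members of $C(D)$ through $\theta'$ costs a further factor of four.

(c) Each triple is visited at most once per episode. The realized sum is therefore at most $d\sum_{N=0}^{K-1}1/(N+1)\le L$. ∎

**Proof of Lemma 2(i).** Condition on $D_t$. Until the last line, all expectations are conditional. Write $U=U_{D_t}$, $C=C(D_t)$, $\pi=\sigma(\chi)$ and $\pi'=\sigma(\hat\chi_{t'})$. The guess $\hat\chi_{t'}$ has the law of $\chi$ given $D_{t'}$. By the tower property, $\pi$ and $\pi'$ have the same law given $D_t$. Define
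$$\bar\rho=\mathbb E\,\mathrm{reg}_\theta(\pi),\qquad\bar\omega=\mathbb E\,\omega(\theta),\qquad\bar U=\mathbb E\,U(\pi)+2\delta_t,\qquad\gamma=H^2\bar\omega\bar U.$$
We claim that
$$\big|\mathbb E\,\mathrm{reg}_\theta(\pi')-\bar\rho\big|\le\alpha\bar\rho+1100\gamma/\alpha. \tag{8}$$

If $\delta_t\ge1/5$, then $1100\gamma\ge H$ and (8) is immediate. Otherwise, Markov's inequality and a union bound show that some realization $(\theta^\circ,\pi^\circ)$ of $(\theta,\pi)$ satisfies
$$\theta^\circ\in C,\qquad\omega(\theta^\circ)\le5\bar\omega,\qquad\mathrm{reg}_{\theta^\circ}(\pi^\circ)\le5\bar\rho,\qquad U(\pi^\circ)\le5\bar U.$$
Fix this pair. For every policy $\tilde\pi$,
$$\mathrm{hel}^2(\mathbb Q_\theta^{\tilde\pi},\mathbb Q_{\theta^\circ}^{\tilde\pi})+1/K\le U(\tilde\pi)+2\cdot\mathbf 1\{\theta\notin C\}. \tag{9}$$

First, we show that $\pi$ is good in $\theta^\circ$. Apply Lemma 1 to $\pi^\circ$ and $\pi$ with parameter $1/2$, and use $V_\theta(\pi^\circ)-V_\theta(\pi)\le\mathrm{reg}_\theta(\pi)$. This gives
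$$\mathrm{reg}_{\theta^\circ}(\pi)\le\tfrac32\mathrm{reg}_{\theta^\circ}(\pi^\circ)+\mathrm{reg}_\theta(\pi)+\tfrac12\mathrm{reg}_{\theta^\circ}(\pi)+30H^2\bar\omega\,(u+1/K).$$
By (9), the mean of $u+1/K$ is at most $7\bar U$. Rearranging,
$$\mathbb E\,\mathrm{reg}_{\theta^\circ}(\pi)\le17\bar\rho+420\gamma.$$

Second, since $\theta^\circ$ is fixed and $\pi'$ has the law of $\pi$, the same bound holds for $\pi'$, and $\mathbb E[V_{\theta^\circ}(\pi)-V_{\theta^\circ}(\pi')]=0$. Apply Lemma 1 to $\pi$ and $\pi'$ with parameter $\alpha/34$. By (9), the mean of $u+1/K$ is now at most $2\bar U$. Therefore
$$\big|\mathbb E[V_\theta(\pi)-V_\theta(\pi')]\big|\le\frac{\alpha}{17}(17\bar\rho+420\gamma)+\frac{1020\gamma}\alpha,$$
which implies (8).

Finally, given $D_t$, the guess $\hat\chi_t$ is independent of $\theta$ and has the law of $\chi$. Hence $G_t(\sigma)$ is the mean of $1100\gamma$ over $D_t$. Averaging (8) over $D_t$ proves (i). ∎

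**Proof of Lemma 2(ii).** Let $\pi_t=\sigma_t(\hat\chi_t)$, which is the policy that the student executes. Use Lemma 5(b) when $\theta\in C(D_t)$. For the remaining terms, use $U\le3$, $\omega\le\sqrt K$ and Lemma 5(a). We obtain
$$\frac{G_t(\sigma_t)}{1100H^2}\le\mathbb E\Big[\omega(\theta)\Big(\frac1K+256HL\,W^P_{D_t}(\pi_t)\Big)\Big]+\frac5K.$$
Sum over $t$, condition on $\theta$, and apply Lemma 5(c). The result is at most $\Phi(1+256HL^2)+5\le262HL^2\Phi$. Since $1100\cdot262\le3\cdot10^5$, the claim follows. ∎

## Appendix D: Proof of Lemma 3

Every lesson has $1/\lambda_t<G_t(\sigma_t)/g$. By Lemma 2(ii), the first $T$ lessons, for $1\le T\le K$, satisfy
$$T\le\sum_{t\le T}1/\lambda_t<\Gamma/g=n\le K.$$
So there are fewer than $K$ lessons, the construction terminates, and the lessons fit in $n$ episodes.

Let $z_\ell=\rho(\sigma^{(\ell)})$, so that $z_0=\mathbb E\,\mathrm{reg}_\theta(\chi)$. Consider any time $t$ in level $\ell$, and let $\lambda=2^{\ell-m}$. We have
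$$\rho_t(\sigma^{(\ell-1)})\le(1+\alpha)z_{\ell-1}+\frac{2g}{\lambda\alpha}.$$
For $\ell\ge2$, this is Lemma 2(i) with the certificate that ended level $\ell-1$. For $\ell=1$, it holds because $2g/\lambda=2^m\Gamma/n\ge H$. Hence the minimizer $\sigma$ in (3) satisfies
$$\rho(\sigma)+\lambda\rho_t(\sigma)\le(1+\lambda+\lambda\alpha)z_{\ell-1}+2g/\alpha. \tag{10}$$

At the end of level $\ell$, Lemma 2(i) also gives $\rho_t(\sigma^{(\ell)})\ge(1-\alpha)z_\ell-g/(\lambda\alpha)$. Substituting this in (10),
$$(1+\lambda-\lambda\alpha)z_\ell\le(1+\lambda+\lambda\alpha)z_{\ell-1}+3g/\alpha.$$
The coefficient on the left is at least one, so $z_\ell\le(1+2\lambda\alpha)z_{\ell-1}+3g/\alpha$. The values of $\lambda$ over all levels sum to less than two. Thus, for every $\ell$,
$$z_\ell\le e^{4\alpha}(z_0+3mg/\alpha)\le\bar z.$$

The right side of (10) is now at most $3\bar z+2g/\alpha\le4\bar z$. At the end of level $m$ we have $\lambda=1$, so Lemma 2(i) gives $\mathbb E\,\mathrm{reg}_\theta(\chi')\le(1+\alpha)z_m+g/\alpha\le\bar z$. ∎

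## Appendix E: Proof of Lemma 4

Given $\xi<2^{-J}$, the stage has the law of the free run of Appendix A. We work with that run.

**The bonus.** Let
$$b_x(N)=\frac{\int y\,\psi_{x,N}(y)\,\nu_x(dy)}{\int\psi_{x,N}(y)\,\nu_x(dy)}\in[0,1].$$
The denominator lies between $a_x(N)$ and $a_x(N)+q_x(N)$. The numerator lies between $r_{\min}q_x(N)$ and $q_x(N)+a_x(N)-a_x(N+1)$. Therefore
$$\frac{r_{\min}}{2(N+1)}\le b_x(N)\le\frac1{N+1}+\ln\frac{a_x(N)}{a_x(N+1)}.$$
Define $F_k^P(\pi)=\mathbb E_P^\pi\sum_hb_{x_h}(N_k(x_h))$. The upper bound telescopes over the visits to each triple. Together with the lower bound, this gives
$$F_k^P(\pi)\ge\frac{r_{\min}}2W_{D_k}^P(\pi),\qquad\mathbb E\Big[\sum_kF_k^P(\pi_k)\,\Big|\,\theta\Big]\le L. \tag{11}$$

Let $\bar F_k(\pi)$ be the mean of $F_k^{P'}(\pi)$ for $(P',r')\sim\mu_k$. By Assumption 1, the conditional mean of $r'_x$ under $\mu_k$, given all other parameters, is within a factor $\kappa^2$ of $b_x(N_k(x))$. Visit probabilities depend only on $P'$. So the objective in (2) is within a factor $\kappa^2$ of $\bar F_k(\pi)$, and
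$$\max_\pi\bar F_k(\pi)\le\kappa^4\bar F_k(\pi_k). \tag{12}$$

**From the user's belief to the true model.** Call $P'$ *plausible* if $(P',\hat r)\in C(D_k)$. This property depends on the data only through $T_k$. Let $\eta_k$ be the $\mu_k$-probability that $P'$ is not plausible. The product of the $\psi$ factors in (2) lies in $[e^{-L},1]$. Hence $\mu_k$ is at most $e^L$ times the posterior of $\theta$ given $T_k$, and Lemma 5(a) gives $\mathbb E\,\eta_k\le K^{-2}$.

Apply Lemma 5(b) to each plausible $P'$, use $U_{D_k}\le1/K+2$ for the others, and average over $\mu_k$. By (11) and (12),
$$\max_\pi U_{D_k}(\pi)\le\frac1K+2\eta_k+\frac{512\kappa^4HL}{r_{\min}}\bar F_k(\pi_k). \tag{13}$$

Now suppose that the true model $\theta=(P,r)$ lies in $C(D_k)$. The total bonus of a trajectory is at most $H$, and $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$ for any probabilities $p,p'$. With Lemma 5(b), every plausible $P'$ therefore satisfies $F_k^{P'}(\pi_k)\le2F_k^P(\pi_k)+512H^2L\,W_{D_k}^P(\pi_k)$. Thus
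$$\bar F_k(\pi_k)\le2F_k^P(\pi_k)+512H^2L\,W^P_{D_k}(\pi_k)+H\eta_k. \tag{14}$$

Combine (13) and (14), multiply by $\omega(\theta)$, and sum over $k\le Jn\le K$. Using (11), Lemma 5(c) and $\mathbb E[\omega(\theta)\eta_k]\le1/K$, we obtain
$$\sum_k\mathbb E\Big[\omega(\theta)\mathbf 1\{\theta\in C(D_k)\}\max_\pi U_{D_k}(\pi)\Big]=O\Big(\frac{\kappa^4H^3L^3\Phi}{r_{\min}}\Big). \tag{15}$$

**The label.** Let $\chi_k$ be optimal for the empirical model of $D_k$, which lies in $C(D_k)$. Suppose that $\theta\in C(D_k)$. Apply Lemma 1 with parameter $1/2$, with the true model as $\theta^\circ$ and the empirical model as the other model. Take the two policies to be $\chi_k$ and an optimal policy of the true model. This gives
$$\mathrm{reg}_\theta(\chi_k)\le\tfrac12\mathrm{reg}_\theta(\chi_k)+12H^2\omega(\theta)\max_\pi U_{D_k}(\pi).$$
The event $\theta\notin C(D_k)$ contributes at most $HK^{-2}$ to the expected regret. Averaging over $k$ and using (15) proves the lemma. ∎

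## Appendix F: Proof of Theorem 2

**The general bound.** Let
$$\Lambda=e\,(\Gamma_0+20J^3m\Gamma),\qquad\varepsilon_i=\frac{\Lambda}{J2^i}.$$
Fix epoch $i$. Let $v_j$ be the expected regret of the label after $j$ generations, given $\xi<2^{j-J}$. Lemma 4 gives $v_0\le\Gamma_0/(Jn)$. After a generation, the label is equally likely to come from a teacher or a student. So Lemma 3 with $\alpha=1/(5J)$ gives
$$v_{j+1}\le\bar z=e^{1/J}(v_j+20Jmg).$$
It follows that every $v_j$, and the quantity $\bar z$ of every generation, is at most $e(v_0+20J^2mg)\le\varepsilon_i$.

After $J$ generations, the algorithm holds a label with probability one, and its expected regret is at most $\varepsilon_i$. For $i=0$, any fixed policy has this property, since $\varepsilon_0\ge H$.

Consider an episode of epoch $i$. Given what the algorithm knows, exploiting is at least as good as using the final label of epoch $i-1$. Regret is nonnegative, so the event of exploitation contributes at most $\varepsilon_{i-1}=2\varepsilon_i$. Active seeding contributes at most $H/K$, because of the gate. Teachers and attending students contribute $p\,(\rho(\sigma_t)+\lambda_t\rho_t(\sigma_t))\le4\varepsilon_i$.

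Hence the regret of the epoch is at most $2J2^i\cdot6\varepsilon_i+H=12\Lambda+H$. The number $I$ of completed epochs is at most $m$. Fewer than $2J2^{I+1}$ episodes then remain, and exploiting costs at most $\varepsilon_I$ in each. Therefore
$$\mathrm{Reg}(K)\le m(12\Lambda+H)+4\Lambda,$$
which is (5).

**Regular rewards.** Under Assumption 2, we may take $r_{\min}=1/(2B)$. Also,
$$a_x(K)\ge e^{-1}\nu_x\big([0,\tfrac1{K+1}]\big)\ge\frac{(K+1)^{-B}}{eB},$$
so $L=O(Bd\log K)$.

To bound $\Phi$, fix $x=(s,a,h)$ and condition on every parameter except $r_x$. Then $Q^*_{\theta,h}(s,a)$ equals $r_x$ plus a constant, and $\max_{a'\ne a}Q^*_{\theta,h}(s,a')$ is a constant. The two are within $y$ of each other with probability at most $2\kappa By$. A union bound gives $\Pr(\Delta(\theta)\le y)\le2\kappa Bdy$, so
$$\Phi\le1+\int_1^{\sqrt K}\frac{2\kappa Bd}{w}\,dw=1+\kappa Bd\ln K.$$
Substituting in (5) and using $H\le d$ gives (6).

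**Semi-bandits.** Read a trajectory as the list of rewards of the chosen atoms, and omit the transitions. Only two arguments above use more of the MDP structure than this.

In Lemma 1, the case $\pi=\pi'$ is trivial. Otherwise, take $F$ to be all trajectories. If $\Delta>0$, one of the two sets is suboptimal, so $f=1\le z/\Delta$. The rest of that proof is unchanged.

In the bound on $\Phi$, suppose that $\Delta(\theta)\le y$. Some atom $x$ belongs to exactly one of the two best sets. The best values with and without $x$ are then within $y$ of each other. Given the other means, this again confines $r_x$ to an interval of length $2y$. ∎

## Appendix G: Proof of Theorem 3

**Part (i).** Take $S=H=1$, $A=2$ and $f=e^{-l}$. Let $r_1=0$ with probability $f$, and $r_1=1/2$ otherwise. Independently, let $r_2$ equal $0$, $1/2-\varepsilon$ and $1/2+\varepsilon$ with probabilities $1/2$, $7/16$ and $1/16$.

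Both prior means are at least $1/8$, and $L\le l+\ln(18(K+1)^2)\le2l$. The gap is at least $\varepsilon$ unless $r_1=r_2=0$, so $\Phi\le1/\varepsilon+f\sqrt K\le2/\varepsilon$.

Let $p_k^\pm$ be the probability of recommending arm 2 in episode $k$ when $(r_1,r_2)=(1/2,1/2\pm\varepsilon)$. Constraint (1) implies $0\le f+(1-f)\varepsilon(p_k^+-7p_k^-)/16$. Since $f\le1/2$,
$$7p_k^-\le p_k^++32f/\varepsilon. \tag{16}$$

We have $\mathrm{KL}(\mathrm{Ber}(1/2-\varepsilon)\,\|\,\mathrm{Ber}(1/2+\varepsilon))\le16\varepsilon^2$. The chain rule, data processing and $\mathrm{hel}^2\le\mathrm{KL}$ give $\big(\sqrt{p_k^+}-\sqrt{p_k^-}\big)^2\le16\varepsilon^2\sum_{t<k}p_t^-$. Hence
$$p_k^+\le2p_k^-+32\varepsilon^2\sum_{t<k}p_t^-. \tag{17}$$

Let $u_k=f/\varepsilon+\varepsilon^2\sum_{t\le k}p_t^-$. By (16) and (17), $p_k^-\le7u_{k-1}$ and $p_k^+\le46u_{k-1}$. The first inequality gives $u_k\le(1+7\varepsilon^2)^kf/\varepsilon$.

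Put $K_0=\lfloor l/(14\varepsilon^2)\rfloor$, which lies between $l/(28\varepsilon^2)$ and $K$. For $k\le K_0$, using $1/\varepsilon\le K$, we get $p_k^+\le46e^{-l/2}/\varepsilon\le1/2$. Therefore
$$\mathrm{Reg}(K)\ge K_0\cdot\frac{1-f}{16}\cdot\frac\varepsilon2\ge\frac{l}{1792\,\varepsilon}.$$

**Part (ii).** An exponential obstruction of this kind is known for linear bandits [6, Proposition 3.9]. For MDPs, split the states into a left half and a right half. At the first step, action 1 leads to a uniform left state and action 2 to a uniform right state. At later steps, the next state is uniform in the current half. The mean rewards are independent. They are $\mathrm{Beta}(1,3)$ at right states for $h\ge2$, and $\mathrm{Beta}(3,1)$ elsewhere.

Let $\pi^\circ$ always take action 1. Pair each left state $s$ with a right state $s'$. Every policy $\pi$ that starts with action 2 satisfies $V_\theta(\pi)-V_\theta(\pi^\circ)\le1+X$, where
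$$X=\frac2S\sum_{h=2}^H\ \sum_{s\text{ left}}\Big(\max_ar_{(s',a,h)}-r_{(s,1,h)}\Big).$$
This is a sum of $S(H-1)/2$ independent terms in $[-2/S,2/S]$, and $\mathbb EX\le-(H-1)/4$. By Hoeffding's inequality, the event $X\ge-(H-1)/8$ has probability at most $\eta=e^{-S(H-1)/256}$. Outside this event, $1+X\le-1$.

Sum (1), with $\pi'=\pi^\circ$, over all policies that start with action 2. Value differences are at most $H$, so
$$0\le-\Pr(\pi_k\text{ starts with action 2})+(H+1)\eta.$$
This proves the claim. ∎
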